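\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\mi}{\setminus i}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Distributed Source Coding with One Small Distortion:\\ Exact Rates Beyond the Berger--Yeung Theorem for Full-Support Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-encoder source coding, with correlated or independent messages, is considered when one distortion is small but positive and the other need not be small. The sources have finite alphabets and a strictly positive joint distribution. The first distortion measure vanishes exactly on the diagonal. The second is arbitrary, with any target above its minimum. It is shown that, whenever the first distortion is below a positive threshold, the Berger--Tung scheme attains exactly the minimum sum rate, which for correlated messages is the minimum edge rate of the message graph. The same holds for weighted sums of the edge rate and the two degree rates, provided that the relative weight of the second degree rate is bounded. The threshold depends on the source, the distortion measures, the second target and this bound. Below the threshold, the classical rate region is thereby determined wherever the first rate is at most the point-to-point rate-distortion function, and the entire rate region of lossy source coding with a coded helper is determined. No uniqueness or nondegeneracy of the optimal test channels is assumed.
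\end{abstract}

\section{Introduction}

Suppose that two encoders observe the components of a memoryless source $(X,Y)$ and describe them separately to one decoder, which must meet distortions $D_1$ and $D_2$. In the graph-based framework of Pradhan, Choi and Ramchandran \cite{pcr}, the two descriptions may be correlated. They form an edge of a nearly semi-regular bipartite graph, which is then handed to a multiple-access channel code. The resources are the number of edges and the two degrees. Complete graphs give the classical distributed source coding (DSC) problem.

What is known for general sources depends on the number of positive distortions:
\begin{itemize}
\item With none, the problem was solved by Slepian and Wolf \cite{sw}, and for correlated messages in \cite{pcr}.
\item With one, it was solved by Berger and Yeung \cite{by}, and for correlated messages by Choi \cite{choi}.
\item With two, there is the inner bound of Berger \cite{berger} and Tung \cite{tung}, carried over to correlated messages in \cite{choi-lossy}.
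\end{itemize}
As noted in \cite{choi}, the second result is the inner bound with the first test channel set to the identity. This raises the question of whether the bound remains exact when $X$ is allowed to be slightly lossy. The Berger--Yeung converse does not answer it. That converse places all other letters of $X^n$ in an auxiliary variable, which is free of cost only if the decoder recovers them.

The inner bound is not tight in general \cite{wka,sp}. It is tight for quadratic Gaussian sources \cite{wtv}, under logarithmic loss \cite{cw}, and asymptotically at high resolution \cite{zb}. The sum rate of doubly symmetric binary sources with equal Hamming distortions is studied in \cite{dsbs}. The result closest to ours is the recent theorem of \cite{low}. It establishes tightness for full-support sources when \emph{both} distortion measures vanish exactly on the diagonal and \emph{both} distortions are small. It thus covers a neighborhood of the Slepian--Wolf point.

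In this paper only $D_1$ is required to be small. For full-support sources, a first distortion measure that vanishes exactly on the diagonal, and any second distortion above its minimum, we prove that the Berger--Tung sum rate is exact for all $D_1$ below a positive threshold. The same is true of every weighted sum of rates in which the second encoder has bounded relative weight. In this regime the second test channel solves an arbitrary problem of Wyner--Ziv type \cite{wz}. It need not be unique, time sharing may be necessary, and the estimate of $Y$ uses both descriptions. As a special case, the inner bound of Berger, Housewright, Omura, Tung and Wolfowitz \cite{bhotw} for lossy coding with a coded helper is exact for these sources at small distortion and at every helper rate.

The converse starts from the source augmentation of Wagner and Anantharam \cite{wa}, but keeps every term of the chain rule. The excess cost of a code over the single-letter optimum then equals a sum of nonnegative slacks minus one correction. The correction measures what the decoder does not know about a single-letter scheme hidden in the code. The main step shows that the decoder's own outputs reveal this scheme, with an error that is \emph{linear} in the slacks. When $D_1$ is small, the slacks absorb the correction completely.

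Section \ref{sec:prelim} collects preliminaries, and Section \ref{sec:summary} states the results. Section \ref{sec:proof1} derives the coding theorem from an inequality for finite block lengths, which is proved in Section \ref{sec:proof2}. Section \ref{sec:indep} treats independent messages, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the message graphs of \cite{pcr,choi}.

\begin{dfn}
A bipartite graph is \emph{nearly semi-regular} with parameters $(\Delta_1,\Delta_2,\Delta_1',\Delta_2',\vartheta)$ if its sides have $\Delta_1$ and $\Delta_2$ vertices, all degrees on the first side are within a factor $\vartheta$ of $\Delta_2'$, and all degrees on the second side are within a factor $\vartheta$ of $\Delta_1'$.
\end{dfn}

Alphabets are finite and logarithms are natural. Distributions are row vectors, $\|\cdot\|$ is the Euclidean norm, and $h^2(\pi,\pi')=\|\sqrt{\pi}-\sqrt{\pi'}\|^2$. The conditional law of $A$ given $\Theta$, as a random vector, is $P(A|\Theta)$. For a random vector $A$, $\Var(A|\Theta)$ denotes the number $\E\|A-\E[A|\Theta]\|^2$. A sequence with its $i$th term removed is $A_{\mi}$. For a positive function $w$, the \emph{tilt} $\pi[w]$ is the distribution proportional to $\pi w$.

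We need four elementary facts. Their constants depend only on the alphabet size and the stated bounds.
\begin{itemize}
\item[(F1)] $\frac12\|\pi-\pi'\|^2\le D(\pi\|\pi')$ and $h^2(\pi,\pi')\le D(\pi\|\pi')\le\sum(\pi-\pi')^2/\pi'$. If $\pi/\pi'$ is bounded, then $D(\pi\|\pi')\le Ch^2(\pi,\pi')$. If $\pi$ and $\pi'$ put mass at least $1-t$ on the same letter, then $\|\pi-\pi'\|^2\le Ct\,h^2(\pi,\pi')$.
\item[(F2)] Let $w,w'$ be bounded above and away from zero. Then $\pi\mapsto\pi[w]$ and its inverse are Lipschitz for $\|\cdot\|$ and for $h$, and $D(\pi[w]\,\|\,\pi[w'])\le C\|w-w'\|^2$.
\item[(F3)] For a fixed channel $K$, if $\pi\ge\theta\pi'$, then the mutual information under input $\pi$ is at least $\theta$ times that under $\pi'$. Call $K$ \emph{$\theta$-noisy} if all its rows dominate $\theta$ times one distribution. In that case $D(\pi K\|\pi'K)\le(1-\theta)D(\pi\|\pi')$.
\item[(F4)] If the entries of $\pi,\pi',\nu,\nu'$ are bounded away from zero and $t=\|\pi-\pi'\|+\|\nu-\nu'\|$, then $|D(\pi'\|\nu')-D(\pi\|\nu)|\le C(\|\pi-\nu\|t+t^2)$.
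\end{itemize}
Here (F3) follows from concavity of mutual information and convexity of divergence, and (F4) is Taylor's formula. The next lemma is a form of the area-theorem argument \cite{akb}.

\begin{lem}\label{lem:area}
Suppose that $\sum_i I(A_i;O_{<i}|F)\le T$ for every ordering of $\{1,\dots,n\}$. Let the $O_j'$ be obtained from the $O_j$ through independent $\theta$-noisy channels, which may depend on $F$. Then $\sum_i I(A_i;O'_{\mi}|F)\le T/\theta$.
\end{lem}

\pf Order the indices by independent uniform labels $\tau_j\in[0,1]$. Given $\tau_i$, each other index precedes $i$ independently with probability $\tau_i$. If $\tau_i\ge1-\theta$, then $O'_{\mi}$ can be simulated from $F$ and the preceding $O_j$, since a $\theta$-noisy channel is a degraded erasure channel with erasure probability $\theta$. Average the hypothesis over the labels and use data processing. \done

\section{Problem Formulation and Summary of Results}\label{sec:summary}

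Let $(X_i,Y_i)$ be i.i.d.\ with law $p(x,y)$, where $|\mc X|\ge2$. The distortion measures are $d_1:\mc X\times\mc X\to[0,\infty)$ and $d_2:\mc Y\times\hat{\mc Y}\to[0,\infty)$. Throughout the paper we assume that
\begin{equation}\label{eq:assume}
p(x,y)>0\ \text{ for all }x,y,\qquad d_1(x,u)=0\iff x=u.
\end{equation}
After subtracting a function of $y$, we may take $\min_{\hat y}d_2(y,\hat y)=0$ for every $y$. The least possible $D_2$ is then zero.

\begin{dfn}
A \emph{DSC system} of length $n$ consists of messages $W_1=f_1(X^n)$ and $W_2=f_2(Y^n)$, and of reconstructions $\hat X^n,\hat Y^n$ that are functions of $W=(W_1,W_2)$. Its distortions are $\frac1n\sum_i\E d_1(X_i,\hat X_i)$ and $\frac1n\sum_i\E d_2(Y_i,\hat Y_i)$.
\end{dfn}

\begin{dfn}
Degree rates $R_1',R_2'$ and an edge rate $R$ are \emph{achievable} at $(D_1,D_2)$ if the following holds with $R_1=R-R_2'$ and $R_2=R-R_1'$. For every $\eta>0$ and all large $n$, there is a nearly semi-regular graph with $\Delta_j\le e^{n(R_j+\eta)}$, $\Delta_j'\le e^{n(R_j'+\eta)}$ and $\vartheta\le e^{n\eta}$, and there is a DSC system with distortions at most $D_j+\eta$ whose messages are vertices on the two sides and form an edge with probability at least $1-\eta$.
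\end{dfn}

For $0\le\alpha\le1$ and $\beta\ge0$, the Berger--Tung value is
\begin{equation}\label{eq:Phi}
\Phi(D_1,D_2)=\min\big[\alpha I(X;U|V,Q)+\beta I(Y;V|U,Q)+(1-\alpha)I(X,Y;U,V|Q)\big].
\end{equation}
The minimum is over laws $p(q)p(x,y)p(u|x,q)p(v|y,q)$ and functions $\hat X,\hat Y$ of $(U,V,Q)$ that meet the two distortions. It is attained, by the usual cardinality bounds. Our main result is the following.

\begin{thm}\label{thm:main}
Assume (\ref{eq:assume}). For every $L\ge1$ there is $D^*=D^*(p,d_1,d_2,L)>0$ such that, for all
\[
0<D_1\le D^*,\qquad D_2\ge1/L,\qquad 0\le\alpha\le1,\qquad 0\le\beta\le L,
\]
the minimum of $\alpha R_1'+\beta R_2'+(1-\alpha)R$ over the rates achievable at $(D_1,D_2)$ equals $\Phi(D_1,D_2)$. Moreover, the minimum in (\ref{eq:Phi}) is attained with $\mc U=\mc X$ and $\hat X=U$.
\end{thm}

The converse rests on an inequality that holds at every block length. Put $\mu=1-\alpha+\beta$ and $\gamma=1+\beta$. For a Markov chain $U-X-Y-V$, let $\mc E_1(U,V)$ and $\mc E_2(U,V)$ be the least distortions attainable from $(U,V)$. For multipliers $\Lambda,\lambda\ge0$, define
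\[
J(U,V)=I(X;U)+\mu I(Y;V)-\gamma I(U;V)+\Lambda\mc E_1(U,V)+\lambda\mc E_2(U,V),\qquad J^*=\inf_{U,V}J(U,V).
\]
The first three terms equal the objective of (\ref{eq:Phi}) with constant $Q$.

\begin{thm}\label{thm:block}
Assume (\ref{eq:assume}). For every $L\ge1$ there is $\Lambda_0=\Lambda_0(p,d_1,d_2,L)$ such that, for $\alpha\in[0,1]$, $\beta,\lambda\in[0,L]$ and $\Lambda\ge\Lambda_0$, every DSC system of every length $n$ satisfies
\[
J_n:=\alpha H(W_1|W_2)+\beta H(W_2|W_1)+(1-\alpha)H(W)+\sum_{i}\E\big[\Lambda d_1(X_i,\hat X_i)+\lambda d_2(Y_i,\hat Y_i)\big]\ge nJ^*.
\]
\end{thm}

Let $\mc R(D_1,D_2)$ be the classical rate region, in which only the sizes of the two message sets are constrained. Let $R_X(D_1)$ be the rate-distortion function of $X$.

\begin{cor}\label{cor}
Assume (\ref{eq:assume}), and let $0<D_1\le D^*$ and $D_2\ge1/L$ as in Theorem \ref{thm:main}.
\begin{itemize}
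\item[(a)] For $0\le\mu\le1+L$, the minimum of $R_1+\mu R_2$ over $\mc R(D_1,D_2)$ is attained in the Berger--Tung region. In particular, the Berger--Tung sum rate is optimal.
\item[(b)] The two regions coincide in the half-plane $R_1\le R_X(D_1)$.
\item[(c)] If $d_2\equiv0$, so that the second encoder is a helper, then the whole region consists of the pairs with
\[
R_1\ge I(X;U|V,Q),\qquad R_2\ge I(Y;V|Q)
\]
for some law $p(q)p(x,y)p(u|x,q)p(v|y,q)$ with $\E d_1(X,U)\le D_1$.
\end{itemize}
\end{cor}

\begin{rem}
Letting $D_1\to0$ in Theorem \ref{thm:main} gives the corresponding weighted sums of \cite{by,choi}. If $d_2$ also vanishes exactly on the diagonal, then \cite{low} covers all small $D_2$. For the sum rate and for part (b), the two results together give one threshold on $D_1$ that serves every $D_2>0$. Our proofs do not use \cite{low}.
\end{rem}

\begin{rem}\label{rem:gap}
For $R_1\ge H(X)$, the classical region is given by the Wyner--Ziv theorem. The only part of it that Corollary \ref{cor} leaves undetermined therefore lies in the strip $R_X(D_1)<R_1<H(X)$, whose width tends to zero with $D_1$. This part corresponds to $\mu>1+L$.
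\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{Achievability}

Theorem 1 of \cite{choi-lossy}, restated in \cite[Remark 2]{choi}, shows the following. For every chain $U-X-Y-V$ and all reconstructions from $(U,V)$, the rates $R_1'=I(X;U|V)$, $R_2'=I(Y;V|U)$ and $R=I(X,Y;U,V)$ are achievable at the resulting distortions. Concatenating two systems multiplies the parameters of their graphs, and this provides the time-sharing variable $Q$. Hence $\Phi(D_1,D_2)$ is achievable.

\subsection{Two Single-Letter Lemmas}\label{sec:single}

In this subsection and in Section \ref{sec:proof2}, $\beta,\lambda\in[0,L]$. The letters $c,C$ denote positive constants that depend only on $(p,d_1,d_2,L)$ and may change from line to line. Any further dependence is shown by a subscript. No constant depends on $n$, $\Lambda$, the code or the test channels. The multiplier $\Lambda$ is always taken sufficiently large, and
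\[
\e=\exp\big(-\Lambda\min_{x\ne u}d_1(x,u)\big).
\]

\noindent\textbf{Smoothing the Second Distortion:}
Let $p_*=\min_{x,y}p(x|y)$ and $M=2(1+L)/p_*$. Let $\mc A\subset[c,1]^{\mc Y}$ be the convex hull of the vectors $(e^{-\lambda d_2(y,\hat y)/M})_y$, $\hat y\in\hat{\mc Y}$. An \emph{action} $s\in\mc A$ has loss $\ell(y,s)=-M\log s(y)$. The action belonging to $\hat y$ has loss $\lambda d_2(y,\hat y)$. For a law $\pi$ on $\mc Y$, fix a minimizer $s_\pi$ of $\E_\pi\ell(Y,s)$, and call the minimum $\rho(\pi)$.

This is a log-optimal portfolio problem, and first-order optimality gives $\E_\pi[s(Y)/s_\pi(Y)]\le1$ for all $s\in\mc A$. Consequently,
\begin{align}
\E_{\pi}\ell(Y,s_{\pi'})-\rho(\pi)&\le M D(\pi\|\pi'),\label{eq:smooth}\\
\E_\pi\ell(Y,s)-\rho(\pi)&\ge c\,\E_\pi\big(s(Y)-s_\pi(Y)\big)^2.\label{eq:curved}
\end{align}
The first inequality, due to Barron and Cover \cite{bc}, follows from $\E_\pi\log(s_\pi/s_{\pi'})\le D(\pi\|\pi')+\log\E_{\pi'}(s_\pi/s_{\pi'})$. For the second, the left side is at least $M\E_\pi[t-1-\log t]$ with $t=s/s_\pi$.

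Define $\tJ(U,V)$ by replacing $\lambda\mc E_2(U,V)$ in $J(U,V)$ with $\E\rho(P(Y|U,V))$. Then $\tJ\le J$.

\begin{lem}\label{lem:smooth}
If $\mc U=\mc X$ and $P(U=x|X=x)\ge\frac12$ for all $x$, then $\tJ(U,V)\ge J^*$ for every $V$.
\end{lem}

\pf For each $(u,v)$, write the optimal action for $P(Y|u,v)$ as $s(y)=\sum_{\hat y}r(\hat y)e^{-\lambda d_2(y,\hat y)/M}$. Given $V=v$ and $Y=y$, draw $\hat Y_u$ with law $r(\hat y)e^{-\lambda d_2(y,\hat y)/M}/s(y)$, independently for each $u$. Bounding mutual information by divergence from $r$ gives
\[
MI(Y;\hat Y_u|u,v)+\lambda\E[d_2(Y,\hat Y_u)|u,v]\le\rho(P(Y|u,v)).
\]
Since $P(u|v)P(y|u,v)=P(u|y)P(y|v)\ge\frac12p_*P(y|v)$, (F3) gives $\mu I(Y;\hat Y_u|v)\le MP(u|v)I(Y;\hat Y_u|u,v)$. Replacing $V$ by $V^+=(V,(\hat Y_u)_u)$ raises the rate terms by at most $\mu\sum_uI(Y;\hat Y_u|V)$ and does not raise $\mc E_1$. The reconstruction $\hat Y_U$ now shows that $J(U,V^+)\le\tJ(U,V)$. \done

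\noindent\textbf{The Best First Test Channel:}
For a law $m$ on $\mc X$, let $u(m)$ be a most likely letter and let $e(m)=1-m(u(m))$. By (\ref{eq:assume}), $P(v|x)/P(v)\in[c,C]$ for every test channel $V$. Hence there is a constant $t_0>0$ with the following property:
\begin{itemize}
\item[($\ast$)] If $X$ has law $m$ with $e(m)\le t_0$, then, given any value of any $V$, every estimate other than $u(m)$ has expected $d_1$-distortion larger than that of $u(m)$ by at least $c$.
\end{itemize}
Let $\mc Q$ be the set of families $q=(q_u)_{u\in\mc X}$ of laws on $\mc X$ with $|\log q_u(x)+\Lambda d_1(x,u)|\le C_0$ for all $x,u$. The constant $C_0$ is fixed in the next proof. The matrix with rows $q_u$ is $I+O(\e)$. There is therefore a unique test channel $U_q$ with $P(X|U_q=u)=q_u$, and $P(U_q\ne x|X=x)=O(\e)$.

\begin{lem}\label{lem:best}
For every $V$ there is $q\in\mc Q$ such that, for every $U$, with $m=P(X|U)$, and for every $q'\in\mc Q$,
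\begin{align}
\tJ(U,V)-\tJ(U_q,V)&\ge c\,\E\Big[h^2(m,q_{u(m)})+\sqrt\Lambda\,\|m-q_{u(m)}\|^2+\sqrt\Lambda\,\ind\{e(m)>t_0\}\Big],\label{eq:lower}\\
\tJ(U_{q'},V)-\tJ(U_q,V)&\le C\sum_uh^2(q_u',q_u).\label{eq:upper}
\end{align}
In particular, by Lemma \ref{lem:smooth}, $\tJ(U,V)\ge\tJ(U_q,V)\ge J^*$ for all $U$ and $V$.
\end{lem}

\pf Let $P_m$ be the law $m(x)p(y|x)p(v|y)$. Let $r(m)$ be the least $d_1$-distortion attainable from $V$ under $P_m$, and put
\[
\psi(m)=-\gamma D\big(P_m(V)\|P(V)\big)+\sum_vP_m(v)\rho\big(P_m(Y|v)\big),\qquad f(m)=-H(m)+\Lambda r(m)+\psi(m).
\]
Then $\tJ(U,V)=H(X)+\mu I(Y;V)+\E f(P(X|U))$. We have $r(m)\ge c\,e(m)$. By ($\ast$), $r(m)=\sum_xm(x)d_1(x,u(m))$ when $e(m)\le t_0$.

For fixed $m'$, the function
\[
\psi_{m'}(m)=-\gamma\sum_vP_m(v)\log\frac{P_{m'}(v)}{P(v)}+\sum_{y,v}P_m(y,v)\,\ell\big(y,s_{P_{m'}(Y|v)}\big)
\]
is linear in $m$ and bounded by $C$. By (\ref{eq:smooth}), the chain rule and (\ref{eq:assume}),
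\begin{equation}\label{eq:psi}
0\le\psi_{m'}(m)-\psi(m)\le(\gamma+M)D\big(P_m(Y)\|P_{m'}(Y)\big)\le C\|m-m'\|^2.
\end{equation}

Let $a$ be a linear function that supports the lower convex envelope of $f$ at $p_X$. Then $a\le f$, and $p_X$ is a mixture of \emph{contact points}, where $f=a$. At the vertices $a\le C$, while $a(p_X)\ge\min f\ge-C$. Thus $|a|\le C$ on the simplex, and
\begin{equation}\label{eq:far}
f(m)-a(m)\ge c\Lambda e(m)-C.
\end{equation}
Every contact point therefore has $e(m)\le C/\Lambda$. Since $p_X>0$, each $u$ has a contact point $q_u$ with $u(q_u)=u$. This point minimizes $f-a$, and it has no zero entry because entropy has infinite slope at the boundary. Write $\ind_x$ for the point mass at $x$. Stationarity says that
\[
\log q_u(x)+\Lambda d_1(x,u)+\psi_{q_u}(\ind_x)-a(\ind_x)
\]
does not depend on $x$. Its mean under $q_u$ is $f(q_u)-a(q_u)=0$, so it vanishes. This gives $q\in\mc Q$ for a suitable $C_0$. It also shows that, when $m(u)\ge1-t_0$,
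\[
f(m)-a(m)=D(m\|q_u)-\big[\psi_{q_u}(m)-\psi(m)\big].
\]
By (\ref{eq:psi}) and (F1), after decreasing $t_0$ if necessary, such $m$ satisfy
\begin{equation}\label{eq:near}
\tfrac12D(m\|q_u)\le f(m)-a(m)\le D(m\|q_u).
\end{equation}
Now $\tJ(U,V)-\tJ(U_q,V)=\E[f(m)-a(m)]$. To get (\ref{eq:lower}), use (\ref{eq:far}) when $e(m)>\Lambda^{-1/2}$, and (\ref{eq:near}) with (F1) otherwise. To get (\ref{eq:upper}), use (\ref{eq:near}), (F1) and $q_u'/q_u\le e^{2C_0}$. \done

\subsection{The Converse}

The function $\Phi$ is convex and nonincreasing on $[0,\infty)^2$, and $0\le\Phi\le\Phi_{\max}:=(1+L)\log(|\mc X||\mc Y|)$. Take a subgradient $(-\Lambda,-\lambda)$ at $(D_1,D_2)$. With the multipliers shown as arguments,
\begin{equation}\label{eq:dual}
J^*(\Lambda,\lambda)=\Phi(D_1,D_2)+\Lambda D_1+\lambda D_2,\qquad\lambda\le\Phi_{\max}/D_2\le L\Phi_{\max}.
\end{equation}
Let $\Lambda_0$ be large enough for Theorem \ref{thm:block} and Lemma \ref{lem:best}, both applied with $\max\{L,L\Phi_{\max}\}$ in place of $L$. We claim that $\Lambda\ge\Lambda_0$ if $D_1$ is small.

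Put $J_\infty=\inf_VJ(X,V)$. Apply (\ref{eq:lower}) with multiplier $\Lambda_0$ and $U=X$. Since all entries of $q$ are at least $c\,e^{-\Lambda_0\max d_1}$, we get $J^*(\Lambda_0,\lambda)\le J_\infty-\eta_0$, where $\eta_0>0$ depends only on $(p,d_1,d_2,L)$.

On the other hand, replace $U$ by $X$ in an optimizer of (\ref{eq:Phi}). This raises the objective by at most $H(X|U,V,Q)$ and does not raise the second distortion. By Fano's inequality, $J_\infty\le\Phi(D_1,D_2)+\lambda D_2+\eta_0/2$ for all $D_1$ up to some $D^*>0$. If $\Lambda<\Lambda_0$, we would obtain the contradiction
\[
J_\infty-\eta_0/2\le J^*(\Lambda,\lambda)\le J^*(\Lambda_0,\lambda)\le J_\infty-\eta_0.
\]

Now let $(R_1',R_2',R)$ be achievable. Condition on whether $W$ is an edge. The degree bounds show that $H(W_1|W_2)/n$, $H(W_2|W_1)/n$ and $H(W)/n$ exceed $R_1'$, $R_2'$ and $R$ by at most $O(\eta+1/n)$. Theorem \ref{thm:block} and (\ref{eq:dual}) then give
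\[
\alpha R_1'+\beta R_2'+(1-\alpha)R\ge J^*-\Lambda D_1-\lambda D_2=\Phi(D_1,D_2).
\]

Finally, by (\ref{eq:dual}), an optimizer of (\ref{eq:Phi}) has $J(U,V)=J^*$ for each value of $Q$. By (\ref{eq:lower}), each of its posteriors $P(X|U)$ is then one of the $q_u$. Merging letters with equal posteriors changes no rate and no least distortion. After merging, ($\ast$) shows that $\hat X=U$ is optimal. \done

\section{Proof of Theorem \ref{thm:block}}\label{sec:proof2}

Fix a DSC system of length $n$. We first write $J_n-nJ^*$ as a total slack minus a correction. We then use the slack to control each of the two messages, and finally bound the correction.

\subsection{An Exact Decomposition}

Let $0<\delta\le\frac12\min_{x,y}p(x,y)/(p(x)p(y))$. Insert a variable $Z\in\mc X$ so that $X-Z-Y$ is a Markov chain with
\[
p(z|x)=(1-\delta)\ind\{z=x\}+\delta p_X(z),\qquad p(y|z)=\frac{p_{Y|X}(y|z)-\delta p_Y(y)}{1-\delta}.
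\]
The law of $(X,Y)$ is unchanged and $Z$ has law $p_X$. Both $p(y|z)$ and $p(z|y)$ are at least $c$, uniformly in $\delta$. Extend the source to i.i.d.\ triples and set
\[
Q_i=Z_{\mi},\quad F_i=(W_2,Q_i),\quad m_i=P(X_i|W_1,Q_i),\quad U_i=u(m_i),\quad b_i=P(Y_i|F_i).
\]
The variable $Q_i$ is independent of the $i$th triple. Given $Q_i$, we have the chain $W_1-X_i-Z_i-Y_i-W_2$. So for each value $z$ of $Q_i$, the messages are a pair of single-letter test channels for $(X_i,Y_i)$. Denote their smoothed cost by $\tJ_i(z)$.

Let $\hat s_i\in\mc A$ be the action belonging to $\hat Y_i$. Define $k_i=\E\tJ_i(Q_i)-J^*$, which is nonnegative by Lemma \ref{lem:best}. Let $g_i\ge0$ be the amount by which $\E[\Lambda d_1(X_i,\hat X_i)+\ell(Y_i,\hat s_i)]$ exceeds its minimum over all estimates and actions based on $(W,Q_i)$. We also use the nonnegative total and dual total correlations \cite{han}
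\begin{align*}
T_X&=\sum_iI(X_i;X_{<i}|W_1,Z^n),\qquad T_Y=\sum_iI(Y_i;Y_{<i}|W_2,Z^n),\\
B(A)&=H(Z^n|A)-\sum_iH(Z_i|A,Q_i)=\sum_iI(Z_i;Z_{>i}|A,Z_{<i}).
\end{align*}
None of them depends on the ordering of the coordinates.

\begin{lem}\label{lem:identity}
For every admissible $\delta$,
\begin{equation}\label{eq:identity}
J_n-nJ^*=S-\gamma B(W),\qquad S:=\sum_i(k_i+g_i)+T_X+\mu T_Y+\beta B(W_1)+\alpha B(W_2).
\end{equation}
\end{lem}

\pf The rate terms of $J_n$ equal $H(W_1)+\mu H(W_2)-\gamma I(W_1;W_2)$. Since the triples are i.i.d.,
\[
\sum_iI(Z_i;A|Q_i)=I(Z^n;A)+B(A),\qquad I(X^n;W_1|Z^n)=\sum_iI(X_i;W_1|Z^n)+T_X.
\]
Also $H(W_1)=I(Z^n;W_1)+I(X^n;W_1|Z^n)$, and likewise for $W_2$. Hence
\[
H(W_1)=\sum_iI(X_i;W_1|Q_i)-B(W_1)+T_X,\qquad H(W_2)=\sum_iI(Y_i;W_2|Q_i)-B(W_2)+T_Y.
\]
The messages are independent given $Z^n$, so $I(W_1;W_2)=I(Z^n;W_1)+I(Z^n;W_2)-I(Z^n;W)$. The same formula holds given $Q_i$, with $Z_i$ in place of $Z^n$. Therefore
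\[
I(W_1;W_2)=\sum_iI(W_1;W_2|Q_i)-B(W_1)-B(W_2)+B(W).
\]
Combine these identities, using $\gamma-1=\beta$ and $\gamma-\mu=\alpha$, and add the distortion terms. \done

It remains to find one value of $\delta$ for which $\gamma B(W)\le S$.

\subsection{The First Message}

The next lemma attaches to each coordinate one test channel that does not depend on $Q_i$. We regard $F_i$ as the output of a test channel with input $Y_i$.

\begin{lem}\label{lem:first}
There are $q^1,\dots,q^n\in\mc Q$ such that, with $k_i'=\tJ(U_{q^i},F_i)-J^*\ge0$,
\begin{align}
\sum_i\E\Big[\|m_i-q^i_{U_i}\|^2+\ind\{\hat X_i\ne U_i\}\Big]&\le C_\delta\Lambda^{-1/2}S,\label{eq:firstA}\\
\sum_ik_i'&\le C_\delta S.\label{eq:firstB}
\end{align}
\end{lem}

\pf Let $q^{i,z}$ be the family given by Lemma \ref{lem:best} for the channel from $Y_i$ to $W_2$ when $Q_i=z$. By (\ref{eq:lower}) and ($\ast$),
\begin{equation}\label{eq:start}
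\E\Big[h^2(m_i,q^{i,Q_i}_{U_i})+\sqrt\Lambda\,\|m_i-q^{i,Q_i}_{U_i}\|^2+\sqrt\Lambda\,\ind\{\hat X_i\ne U_i\}\Big]\le C(k_i+g_i).
\end{equation}
We show that $q^{i,z}$ hardly varies with $z$.

Draw a second copy $Z'^n$ of $Z^n$, independently given $X^n$, and define $Q_i',m_i',U_i'$ from it. Let $m_i^*=P(X_i|W_1,Q_i,Q_i')$. Lemma \ref{lem:area} gives $\sum_iI(X_i;Q_i'|W_1,Z^n)\le T_X/\delta$. Conditioning on $Z_i$ tilts both $m_i$ and $m_i^*$ by $p(Z_i|\cdot)\in[c\delta,1]$. So (F1) and (F2) give $\sum_i\E h^2(m_i^*,m_i)\le C_\delta T_X$. By (\ref{eq:start}) and the symmetry between the two copies,
\[
t_i:=h^2(m_i^*,q^{i,Q_i}_{U_i})+h^2(m_i^*,q^{i,Q_i'}_{U_i'})\quad\text{satisfies}\quad\sum_i\E t_i\le C_\delta S.
\]
Put $\Delta_i(u)=h^2(q_u^{i,Q_i},q_u^{i,Q_i'})\le2$. Then
\[
\sum_um_i^*(u)\Delta_i(u)\le Ct_i+C\e\sum_u\Delta_i(u).
\]
Indeed, if $U_i\ne U_i'$, then $t_i\ge c$. If $U_i=U_i'$, then $\Delta_i(U_i)\le2t_i$ and $1-m_i^*(U_i)\le C\e+2t_i$.

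The left side has mean $\E\Delta_i(X_i)\ge c\,\E\sum_u\Delta_i(u)$, because $X_i$ is independent of $(Q_i,Q_i')$. For small $\e$ we conclude that $\sum_i\E\sum_u\Delta_i(u)\le C_\delta S$.

The maximal correlation of $Q_i$ and $Q_i'$ is at most $(1-\delta)^2$, by tensorization \cite{wits}. Apply this to the vector $\phi(z)=\big(\sqrt{q_u^{i,z}(x)}\big)_{u,x}$. It gives
\[
\E\sum_u\Delta_i(u)=\E\|\phi(Q_i)-\phi(Q_i')\|^2\ge2\delta\,\E\|\phi(Q_i)-\E\phi(Q_i)\|^2\ge\delta\min_z\E\|\phi(Q_i)-\phi(z)\|^2.
\]
Let $q^i=q^{i,z}$ for a minimizing $z$. Then $\sum_i\E\sum_uh^2(q_u^{i,Q_i},q^i_u)\le C_\delta S$. By (F1), $\|q_u^{i,Q_i}-q_u^i\|^2\le C\e\,h^2(q_u^{i,Q_i},q_u^i)$, so (\ref{eq:start}) yields (\ref{eq:firstA}).

Finally, $\tJ(U_{q^i},F_i)$ is the average of the conditional costs given $Q_i$. Lemma \ref{lem:best} thus gives $k_i'\le k_i+C\,\E\sum_uh^2(q_u^{i,Q_i},q_u^i)$, which yields (\ref{eq:firstB}). \done

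\subsection{The Second Message}\label{sec:second}

Let $\theta=\sum_x\min_yp(x|y)\in(0,1]$. In this subsection we assume that $\alpha\le\theta/2$, so that $\mu\ge\frac12$. The slack $\alpha B(W_2)$ may then vanish, and $W_2$ may be heavily binned. We must show that the decoder nevertheless knows the posteriors $b_i$, although it does not see $Z^n$.

For $q\in\mc Q$ and a law $b$ on $\mc Y$, let $\zeta_b$ be the law of $U_q$ when $Y$ has law $b$. Let $s_u(b)$ be the optimal action for the posterior $b[P(U_q=u|Y=\cdot)]$. Thus $(s_u(b))_u$ is the decoder's \emph{policy} at $b$. The first step says that, for a nearly optimal test channel, the policy nearly determines the posterior.

\begin{lem}\label{lem:policy}
Let $q\in\mc Q$, $b=P(Y|V)$ and $k=\tJ(U_q,V)-J^*$. Then $\Pr\{\min_yb(y)<c\}\le Ck$. Moreover, for every $\Theta$ jointly distributed with $V$,
\begin{equation}\label{eq:policy}
\Var(b|\Theta)\le Ck+C\sum_u\Var(s_u(b)|\Theta).
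\end{equation}
\end{lem}

\pf By ($\ast$), $\mc E_1(U_q,V)$ does not depend on $V$. Up to a constant, $\tJ(U_q,V)=\E f(b)$, where $f(b)+\mu H(b)$ is bounded by $C$ and is $C$-Lipschitz. Let $a$ support the lower convex envelope of $f$ at $p_Y$. As in Lemma \ref{lem:best}, $|a|\le C$, $f\ge a$ and $k\ge\E[f(b)-a(b)]$.

Suppose that $b(y)<t^2$, and put $b'=(1-t)b+t\ind_y$. Then $H(b')-H(b)\ge t\log(1/t)-Ct$. For a small constant $t$ this gives
\[
(f-a)(b)\ge(f-a)(b)-(f-a)(b')\ge\tfrac12t\log(1/t)-Ct\ge t,
\]
which proves the first claim.

Inequality (\ref{eq:policy}) involves $\Theta$ only through its joint law with $V$, so we may assume the chain $U_q-X-Y-V-\Theta$. Given $(U_q,\Theta)=(u,\Theta)$, use the action $\E[s_u(b)|\Theta]$. Since $\ell(y,\cdot)$ is convex, the expected loss exceeds the least loss from $(U_q,V)$ by at most
\[
-\sum_{u,y}P(u|y)\,\E\,\mathrm{Cov}\big(b(y),\ell(y,s_u(b))\,\big|\,\Theta\big)\le C\Big(\Var(b|\Theta)\sum_u\Var(s_u(b)|\Theta)\Big)^{1/2}.
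\]
The channel from $Y$ to $U_q$ is $\theta$-noisy. By (F3) and (F1), replacing $V$ by $\Theta$ lowers the rate terms by
\[
\mu I(Y;V|\Theta)-\gamma I(U_q;V|\Theta)\ge(\gamma\theta-\alpha)I(Y;V|\Theta)\ge\tfrac{\theta}{4}\Var(b|\Theta).
\]
The net saving is at most $k$, because $\tJ(U_q,\Theta)\ge J^*$. This gives (\ref{eq:policy}). \done

From now on, $\zeta_{b_i}$ and $s_u(b_i)$ refer to the family $q^i$ of Lemma \ref{lem:first}. We next check that the actual decoder nearly follows the policy:
\begin{equation}\label{eq:action}
\sum_i\E\|\hat s_i-s_{U_i}(b_i)\|^2\le C_\delta S.
\end{equation}
Let $w_m(y)=\sum_xm(x)p(y|x)/p(y)\in[c,C]$. The posterior $P(Y_i|W,Q_i)$ is $\pi=b_i[w_{m_i}]$, and $s_{U_i}(b_i)=s_{\pi'}$ for $\pi'=b_i[w_{q^i_{U_i}}]$. Consider the event $\min_yb_i(y)\ge c$. On it, (\ref{eq:curved}) bounds the mean of $\|\hat s_i-s_\pi\|^2$ by $Cg_i$. On the same event, (\ref{eq:curved}), (\ref{eq:smooth}) and (F2) give $\|s_{\pi'}-s_\pi\|^2\le C\|m_i-q^i_{U_i}\|^2$. The complementary event has probability at most $Ck_i'$ by Lemma \ref{lem:policy}. Lemma \ref{lem:first} now gives (\ref{eq:action}).

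The decoder thus sees each policy at one argument, $U_i$. To recover the whole policy, we treat a noisy version of the decoder's output as an auxiliary receiver in the sense of \cite{gn}. We compare this receiver with $Z^n$ as one compares more capable channels \cite{km}.

\medskip
\noindent\textbf{The Auxiliary Observation:}
For $s\in\mc A$, define a law $\sigma(s)$ on $\mc Y\times\{0,1\}$ by giving mass $s(y)/(2|\mc Y|)$ to $(y,1)$ and $(2-s(y))/(2|\mc Y|)$ to $(y,0)$. Its entries are at least $c$. Let $\upsilon$ be the uniform law on $\mc O=\mc X\times\mc Y\times\{0,1\}$, take $\delta<\frac12$, and put
\[
N(u,s)=(1-\delta)\,\ind_u\otimes\sigma(s)+\delta\upsilon.
\]
Draw $O_i$ with law $N(\hat X_i,\hat s_i)$, using independent randomness for each $i$. Let $O_i^{(1)}$ be $O_i$ erased with probability $\delta$. Let $O_i^{(2)}$ be $O_i^{(1)}$ erased further, to a total probability of $2\delta$. Define
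\[
o(b_i)=\sum_u\zeta_{b_i}(u)N(u,s_u(b_i)),\qquad \iota_i=I(Z_i,O_i;O^{(1)}_{\mi}|F_i).
\]
The sequence $\hat X^n$ may lie in a code, so it need not look memoryless. The next lemma shows that the added noise removes this structure.

\begin{lem}\label{lem:wash}
If $\Lambda$ is large in terms of $\delta$, then $\sum_i\big[\iota_i+\E\|P(O_i|F_i)-o(b_i)\|^2\big]\le C_\delta S$.
\end{lem}

\pf Put $\Omega=(W_2,Z^n)$. Given $\Omega$, the $X_i$ are independent with laws $p_i=P(X_i|Z_i)$. Let $\tilde q^i$ be the matrix with rows $q_u^i[p(Z_i|\cdot)]$, which is $I+O(\e/\delta)$. Let $N_i$ be the matrix with rows $N(u,s_u(b_i))$, and put $K_i=(\tilde q^i)^{-1}N_i$. This matrix is a function of $\Omega$ and has unit row sums. For large $\Lambda$ its entries are at least $\delta/(2|\mc O|)$, so it is a $(\delta/2)$-noisy channel.

Fix any ordering, and let $\tilde m_i=P(X_i|W_1,Z^n,X_{>i})$. Conditioning also on $W_2$ and $O_{<i}$ does not change this posterior. We have
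\[
\sum_i\E D\big(\tilde m_i\,\big\|\,m_i[p(Z_i|\cdot)]\big)=T_X,\qquad\tilde q^i_{U_i}K_i=N(U_i,s_{U_i}(b_i)).
\]
So (\ref{eq:firstA}), (\ref{eq:action}), (F1) and (F2) imply $\sum_i\E\|N(\hat X_i,\hat s_i)-\tilde m_iK_i\|^2\le C_\delta S$. Taking conditional means given $\Xi_i=(\Omega,O_{<i},X_{>i})$ yields
\begin{equation}\label{eq:degraded}
P(O_i|\Xi_i)=P(X_i|\Xi_i)K_i+\xi_i,\qquad\sum_i\E\|\xi_i\|^2\le C_\delta S.
\end{equation}

Let $a_i=\E D(P(X_i|\Xi_i)\|p_i)$ and $a_i'=\E D(P(O_i|\Xi_i)\|p_iK_i)$. By (\ref{eq:degraded}), (F4), (F1) and (F3),
\[
a_i'\le(1+\delta/4)(1-\delta/2)a_i+C_\delta\E\|\xi_i\|^2\le(1-\delta/4)a_i+C_\delta\E\|\xi_i\|^2.
\]
Consider the divergence, given $\Omega$, of the law of $(O_{\le i},X_{>i})$ from $\prod_{j\le i}(p_jK_j)\prod_{j>i}p_j$. It is zero for $i=0$ and nonnegative for $i=n$, and its $i$th increment is $a_i'-a_i$. Thus $\sum_ia_i\le\sum_ia_i'$, and both sums are at most $C_\delta S$.

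Now $I(X_i;O_{<i}|\Omega)\le a_i$ and $I(O_i;O_{<i}|\Omega)\le a_i'$. Since the ordering was arbitrary, Lemma \ref{lem:area} gives
\[
\sum_i\big[I(X_i;O^{(1)}_{\mi}|\Omega)+I(O_i;O^{(1)}_{\mi}|\Omega)\big]\le C_\delta S.
\]
Given $F_i$, we have the chain $Z_i-X_i-O^{(1)}_{\mi}$. Also $\Omega=(F_i,Z_i)$ and $p_i\ge c\delta$. So (F3) gives
\[
I(Z_i;O^{(1)}_{\mi}|F_i)\le I(X_i;O^{(1)}_{\mi}|F_i)\le C_\delta I(X_i;O^{(1)}_{\mi}|\Omega).
\]
This proves the bound on $\sum_i\iota_i$.

For the remaining term, (\ref{eq:firstA}) and (\ref{eq:action}) reduce the claim to comparing $P(U_i|F_i)$ with $\zeta_{b_i}$. Put $w=P(X_i|F_i)/p_X\in[c,C]$. Then $P(X_i|W,Q_i)=m_i[w]$. The corresponding posterior for the test channel $U_{q^i}$ is $q^i_u[w]$. Averaging each of them gives
\[
\E\big[m_i[w]\,\big|\,F_i\big]=P(X_i|F_i)=\sum_u\zeta_{b_i}(u)\,q_u^i[w].
\]
The matrix with rows $q_u^i[w]$ is $I+O(\e)$. Hence $\E\|P(U_i|F_i)-\zeta_{b_i}\|^2\le C\,\E\|m_i-q^i_{U_i}\|^2$, and (\ref{eq:firstA}) completes the proof. \done

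\begin{lem}\label{lem:knows}
There is an admissible $\delta_0>0$, depending only on $(p,d_1,d_2,L)$, such that for $\delta=\delta_0$ and all large $\Lambda$,
\[
\sum_i\Var(b_i|W)\le CS.
\]
\end{lem}

\pf \textbf{One Coordinate:} Let $F_i^+=(F_i,O^{(1)}_{\mi},O^{(2)}_{\mi})$, and let $\Theta$ be any function of $F_i^+$. Put
\[
v=\Var(b_i|\Theta)+\sum_u\Var(s_u(b_i)|\Theta).
\]
For a random distribution $\pi$, define the Jensen gap
\[
\mc G(\pi)=\E D\big(\pi\,\|\,\E[\pi|\Theta]\big)=\E H(\E[\pi|\Theta])-\E H(\pi).
\]
We compare four random distributions:
\[
\zeta=\zeta_{b_i},\qquad z=P(Z_i|F_i),\qquad o_0=\sum_u\zeta(u)\,\ind_u\otimes\sigma(s_u(b_i)),\qquad o=o(b_i)=(1-\delta)o_0+\delta\upsilon.
\]
Their entries are at least $c$. Each is a Lipschitz function of $(b_i,(s_u(b_i))_u)$, so its variance given $\Theta$ and its gap are at most $Cv$. The chain rule for divergence, (F1) and (\ref{eq:policy}) give
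\[
\mc G(o_0)\ge\mc G(\zeta)+c\sum_u\Var(s_u(b_i)|\Theta)\ge\mc G(\zeta)+cv-Ck_i'.
\]
As a function of $o_0$, the difference $H(o)-H(o_0)$ has Hessian $O(\delta)$. Hence $\mc G(o)\ge\mc G(o_0)-C\delta v$. Both $z$ and $\zeta$ are linear in $b_i$, with matrices within $O(\delta+\e)$ of $p_{X|Y}$. As a function of $b_i$, the difference $H(z)-H(\zeta)$ therefore has Hessian $O(\delta+\e)$, and $\mc G(z)\le\mc G(\zeta)+C(\delta+\e)v$. Altogether,
\begin{equation}\label{eq:capable}
(1-2\delta)\mc G(o)-\mc G(z)\ge\big(c-C(\delta+\e)\big)v-Ck_i'.
\end{equation}
The constants here do not depend on $\delta$. Fix $\delta=\delta_0$ so small that the coefficient of $v$ is at least $c/2$ for all large $\Lambda$. From now on $C_{\delta_0}$ is an ordinary constant.

Set $\eta_i=k_i'+\iota_i+\E\|P(O_i|F_i)-o(b_i)\|^2$. Then $\sum_i\eta_i\le CS$ by Lemmas \ref{lem:first} and \ref{lem:wash}. By (F1), $P(O_i|F_i^+)$ and $P(Z_i|F_i^+)$ are within $C\eta_i$ of $o$ and $z$ in mean square. Their entries are at least $c\delta_0$; for $Z_i$ this follows from the chain $Z_i-X_i-O^{(1)}_{\mi}$ given $F_i$. By (F4) and the Cauchy--Schwarz inequality, their gaps differ from $\mc G(o)$ and $\mc G(z)$ by at most $C(\sqrt{v\eta_i}+\eta_i)$.

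Write $\Gamma_i(A,\Theta)=H(A|\Theta)-H(A|F_i)$. Then
\[
\Gamma_i(O_i,\Theta)\ge\mc G(P(O_i|F_i^+))-\iota_i,\qquad\Gamma_i(Z_i,\Theta)\le\mc G(P(Z_i|F_i^+)).
\]
The term in $v$ in (\ref{eq:capable}) absorbs $C\sqrt{v\eta_i}$ at a cost of $C\eta_i$. Using also $\mc G(z)\ge0$, we obtain
\begin{align}
(1-2\delta)\Gamma_i(O_i,\Theta)-\Gamma_i(Z_i,\Theta)&\ge-C\eta_i,\label{eq:letter1}\\
\Gamma_i(O_i,\Theta)&\ge c\,\Var(b_i|\Theta)-C\eta_i.\label{eq:letter2}
\end{align}

\textbf{Summing over the Block:} For a sequence $A^n$, let $\Psi(A)=H(A^n|W_2)-\sum_iH(A_i|F_i)$. For $A=O^{(1)}$,
\begin{align*}
H(A^n|W_2)-H(Z^n|W_2)&=H(A^n|Z^n,W_2)-H(Z^n|A^n,W_2)\\
&\le\sum_i\big[H(A_i|Z_i,F_i)-H(Z_i|A^n,F_i)\big]\\
&\le\sum_i\big[H(A_i|F_i)-H(Z_i|F_i)+\iota_i\big].
\end{align*}
Thus $\Psi(O^{(1)})-\Psi(Z)\le\sum_i\iota_i\le CS$.

Next use the telescoping identity
\[
H(A^n|W_2)-H(\bar A^n|W_2)=\sum_i\big[H(A_i|W_2,A_{<i},\bar A_{>i})-H(\bar A_i|W_2,A_{<i},\bar A_{>i})\big].
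\]
With $\Theta_i=(W_2,O^{(2)}_{<i},Z_{>i})$ and $\Theta_i'=(W_2,O^{(1)}_{<i},O^{(2)}_{>i})$, inequalities (\ref{eq:letter1}) and (\ref{eq:letter2}) give
\begin{align*}
\Psi(O^{(2)})-\Psi(Z)&=\sum_i\big[(1-2\delta)\Gamma_i(O_i,\Theta_i)-\Gamma_i(Z_i,\Theta_i)\big]\ge-CS,\\
\Psi(O^{(1)})-\Psi(O^{(2)})&=\delta\sum_i\Gamma_i(O_i,\Theta_i')\ge c\sum_i\Var(b_i|\Theta_i')-CS.
\end{align*}
Adding these shows that $\sum_i\Var(b_i|\Theta_i')\le CS$. Finally, $\Theta_i'$ is a function of $W$ and independent randomness, so $\Var(b_i|W)\le\Var(b_i|\Theta_i')$. \done

We need the same conclusion at smaller noise levels, with no loss in the constant.

\begin{lem}\label{lem:levels}
For every $\delta<\delta_0$ and all large $\Lambda$, $\sum_i\Var(b_i|W)\le CS$, where $C$ does not depend on $\delta$.
\end{lem}

\pf Mark the quantities at level $\delta_0$ with a circle. The two levels can be coupled as $X-Z-Z^\circ-Y$, where $Z^\circ$ is obtained from $Z$ by resampling with probability $1-(1-\delta_0)/(1-\delta)$.

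We have $p(z^\circ|z,y)\ge c\,p(z^\circ|z)$. So Lemma \ref{lem:area} gives $\sum_iI(Y_i;Q_i^\circ|W_2,Z^n)\le CT_Y$. The two posteriors compared here are $b_i^\circ[p(Z_i|\cdot)]$ and $b_i[p(Z_i|\cdot)]$, and $p(z|y)\ge c$. By (F1) and (F2),
\begin{equation}\label{eq:twolevels}
\sum_i\E\|b_i^\circ-b_i\|^2\le CT_Y.
\end{equation}
Next,
\begin{align*}
H(Z^{\circ n}|W)-H(Z^n|W)&=H(Z^{\circ n}|Z^n,W)-H(Z^n|Z^{\circ n},W)\\
&\le\sum_i\big[H(Z_i^\circ|Z_i,W,Q_i)-H(Z_i|Z_i^\circ,W,Q_i,Q_i^\circ)\big].
\end{align*}
Together with $H(Z_i^\circ|W,Q_i^\circ)\ge H(Z_i^\circ|W,Q_i,Q_i^\circ)$, this yields
\[
B^\circ(W)-B(W)\le\sum_iI(Z_i,Z_i^\circ;Q_i^\circ|W,Q_i).
\]
The two posteriors in the $i$th term are tilts of the same law $P(Z_i,Z_i^\circ|W_1,Q_i)$. The tilting functions are $\sum_yb(y)p(y|z^\circ)/p(y)\in[c,C]$, with $b=b_i^\circ$ and $b=b_i$. So (F2) and (\ref{eq:twolevels}) give $B^\circ(W)-B(W)\le CT_Y$.

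The left side of (\ref{eq:identity}) does not depend on the level, and $\mu\ge\frac12$. Therefore
\[
S^\circ=S+\gamma\big(B^\circ(W)-B(W)\big)\le CS.
\]
The claim follows from Lemma \ref{lem:knows} and (\ref{eq:twolevels}). \done

\subsection{Absorbing the Correction}

We return to general $\alpha\in[0,1]$, and take $\delta<\delta_0$ and $\e\le\delta$. Put
\[
\omega_i=P(Z_i|F_i)/p_X\in[c,C],\qquad\hat\omega_i=\E[\omega_i|W,Z_{<i}].
\]
We claim that
\begin{equation}\label{eq:omega}
\sum_i\E\|\omega_i-\hat\omega_i\|^2\le CS,
\end{equation}
with $C$ independent of $\delta$. If $\alpha>\theta/2$, then (F1) bounds the left side by
\[
\sum_i\Var(\omega_i|W_2,Z_{<i})\le CB(W_2)\le CS.
\]
If $\alpha\le\theta/2$, then (\ref{eq:omega}) follows from Lemma \ref{lem:levels}, because $\omega_i$ is linear in $b_i$ with bounded coefficients.

Let $K$ be the channel from $X$ to $Z$, and consider
\[
\pi_i=(m_iK)[\omega_i]=P(Z_i|W,Q_i),\qquad\pi_i'=(q^i_{\hat X_i}K)[\omega_i],\qquad\hat\pi_i=(q^i_{\hat X_i}K)[\hat\omega_i].
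\]
Since $\hat\pi_i$ is a function of $(W,Z_{<i})$, (F1) gives
\[
B(W)\le\sum_i\E D(\pi_i\|\hat\pi_i)\le2\sum_i\E\sum_z\frac{(\pi_i(z)-\pi_i'(z))^2+(\pi_i'(z)-\hat\pi_i(z))^2}{\hat\pi_i(z)}.
\]
All entries of $\hat\pi_i$ are at least $c\delta$, and $\|\pi_i-\pi_i'\|\le C\|m_i-q^i_{\hat X_i}\|$ by (F2). The law $q^i_{\hat X_i}K$ puts mass $O(\delta)$ outside $\hat X_i$, so $\|\pi_i'-\hat\pi_i\|\le C\delta\|\omega_i-\hat\omega_i\|$. Now (\ref{eq:firstA}) and (\ref{eq:omega}) give
\[
\gamma B(W)\le\big(C\delta+C_\delta\Lambda^{-1/2}\big)S.
\]
First choose $\delta$ so that $C\delta\le\frac12$. Then choose $\Lambda_0$ so that $C_\delta\Lambda_0^{-1/2}\le\frac12$ and all earlier requirements on $\Lambda$ hold at the levels $\delta$ and $\delta_0$. These choices depend only on $(p,d_1,d_2,L)$. For $\Lambda\ge\Lambda_0$ we have $\gamma B(W)\le S$, and Lemma \ref{lem:identity} gives $J_n\ge nJ^*$. \done

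\section{Independent Messages and the Helper Problem}\label{sec:indep}

We now prove Corollary \ref{cor}. The Berger--Tung region \cite{berger,tung} is the set of pairs with
\[
R_1\ge I(X;U|V,Q),\qquad R_2\ge I(Y;V|U,Q),\qquad R_1+R_2\ge I(X,Y;U,V|Q)
\]
for some system admissible in (\ref{eq:Phi}). It is closed, convex and contained in $\mc R(D_1,D_2)$.

\emph{Part (a):} A pair in $\mc R(D_1,D_2)$ is achievable on a complete graph, with $R_j'=R_j$ and $R=R_1+R_2$. For $\mu\le1$, apply Theorem \ref{thm:main} with $(\alpha,\beta)=(1-\mu,0)$. It gives $R_1+\mu R_2\ge\Phi$, with equality at the corner $(I(X;U|V,Q),I(Y;V|Q))$ of an optimizer. For $\mu\ge1$, take $(\alpha,\beta)=(0,\mu-1)$ and the corner $(I(X;U|Q),I(Y;V|U,Q))$.

\emph{Part (b):} Take an optimizer for the sum rate with $\hat X=U$. Its corner $(R_1^*,R_2^*)=(I(X;U|Q),I(Y;V|U,Q))$ has $R_1^*\ge R_X(D_1)$. Let $(R_1,R_2)\in\mc R(D_1,D_2)$ with $R_1\le R_X(D_1)$. For weights $w_2>w_1\ge0$,
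\[
w_1R_1+w_2R_2=w_2(R_1+R_2)-(w_2-w_1)R_1\ge w_1R_1^*+w_2R_2^*.
\]
The weights $w_2\le w_1$ are covered by (a). No line therefore separates $(R_1,R_2)$ from the Berger--Tung region.

\emph{Part (c):} The stated region is closed, convex and achievable. For $w_2\le w_1$, the proof of (a) shows that it contains a minimizer of $w_1R_1+w_2R_2$ over $\mc R(D_1,D_2)$. For $w_2>w_1$, every achievable pair has $w_1R_1+w_2R_2\ge w_1(R_1+R_2)\ge w_1R_X(D_1)$. Equality holds at $(R_X(D_1),0)$, which belongs to the stated region. \done

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimality found by Berger and Yeung, and by Choi for correlated messages, does not require one reconstruction to be lossless. Under (\ref{eq:assume}), with any second distortion above its minimum, it persists exactly on an interval of positive values of the first distortion. This holds for the edge rate, for the weighted sums in Theorem \ref{thm:main}, and for the whole region of the helper problem.

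Three questions remain open here. We have not determined the corner described in Remark \ref{rem:gap}. For a general second distortion measure, our threshold may shrink as $D_2$ approaches its minimum. Finally, the threshold is shown to be positive but is not estimated numerically.

\end{document}
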